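\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teor}{Theorem}
\newtheorem{utv}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{sled}{Corollary}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Asymptotically exact bound on the number of steps of the majoritarian
Branch-and-Bound method for the subset sum problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the Branch-and-Bound method for the subset sum problem that always branches on the
heaviest free variable. Let $n$ be the number of items and $t-1$ the largest number of items that
fit together. Kolpakov and Posypkin bounded the number of steps in terms of $n$ and~$t$. Their bound
is tight for $t\le\fl{n/2}+2$, and they asked for an improvement for larger~$t$. We prove that for
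all $\fl{n/2}+2\le t\le n$ the worst-case number of steps is
\[
\left(\max\left\{1,\;2\sqrt{\frac{n-t+1}{t-1}}\right\}+O(n^{-1/2})\right)\binom{n+1}{\fl{n/2}+1},
\]
and that the order of this uniform error term is optimal. For large $n$ and
$4n/5+K_0\sqrt n\le t\le n-1$, where $K_0$ is an absolute constant, we find the worst case exactly.
It follows that the earlier bound is asymptotically too large by a factor of up to two, and that for
large $n$ it is attained only when $t\le\fl{n/2}+2$ or $t=n$.
\end{abstract}

\section{Introduction}

The Branch-and-Bound method splits an optimization problem into subproblems until each of them can
be solved or discarded by a simple test. Its complexity is measured by the number of subproblems
that it processes. We study this number for the {\em subset sum problem}
\begin{equation}
\label{eq:ssum}
\begin{array}{l}
\mbox{maximize } \sum_{i\in N}w_ix_i,\\
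\mbox{subject to } \sum_{i\in N}w_ix_i\le C,\\
x_i\in\{0,1\},\ i\in N,
\end{array}
\end{equation}
with the set of items $N=\{1,\dots,n\}$, positive integer weights $w_i$ and a positive integer
capacity~$C$. Problems of the same size can differ enormously in complexity, so one looks for bounds
that involve easily computed parameters of the input.

Exponential lower bounds for Branch-and-Bound algorithms go back to Jeroslow~\cite{Jeroslow},
Finkelshtein~\cite{Finkel} and Chv\'atal~\cite{Chvatal}; for random subset sum problems see
Tural~\cite{Tural}. For the {\em majoritarian} algorithm, which branches on the heaviest free
variable, Grishukhin~\cite{Grish} gave the upper bound $2\binom{n+1}{\fl{n/2}+1}-1$. Kolpakov and
Posypkin~\cite{KP10} found bounds that depend on the coefficients. They also showed~\cite{KP17} that
the majoritarian order of branching is optimal for every subset sum problem. A different algorithm,
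with domination and cardinality tests, was analysed by Kolpakov, Posypkin and
Si Tu Tant Sin~\cite{KPS}.

The work closest to ours is that of Kolpakov and Posypkin~\cite{KP15}. Let $t$ be the least number
such that no $t$ items fit together. Their main theorem bounds the complexity of the majoritarian
algorithm by $2\binom{n+1}{t}-1$ for $t\le\fl{n/2}+1$, and by
\begin{equation}
\label{eq:old}
2\left(\binom{n+1}{\fl{n/2}+1}-\binom{t}{\fl{n/2}+1}\right)+1
\end{equation}
for larger~$t$. They note that these bounds are attained for $t\le\fl{n/2}+2$ and pose the problem of
improving them for the remaining~$t$. We know of no later improvement in that range.

In this paper we find the worst-case complexity asymptotically for all the remaining~$t$
(Theorem~\ref{th:asym}). Its behaviour changes at $t=4n/5$. For large $n$ and
$4n/5+K_0\sqrt n\le t\le n-1$, with an absolute constant $K_0$, we find it exactly
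(Theorem~\ref{th:exact}). For every $t\ge\fl{n/2}+3$ we also determine its distance from
Grishukhin's bound up to a polynomial factor (Theorem~\ref{th:gap}). The bound~(\ref{eq:old}) is
derived from a theorem on arbitrary pairs of antichains, and that theorem is sharp. Our gain comes
from making further use of the linearity of the constraint.

\section{Preliminaries}
\label{sec:pre}

We assume that $w_1\ge\dots\ge w_n$ and write $w(X)=\sum_{i\in X}w_i$. In auxiliary statements the
weights may be any positive reals and $C$ may be any real. A problem is {\em nontrivial} if
$0\le C<w(N)$. A set $X\subseteq N$ is {\em feasible} if $w(X)\le C$. A set is {\em extremal} if it
is a maximal feasible set or a minimal infeasible set with respect to inclusion. The number of
extremal sets is denoted by~$L$.

For a nontrivial problem let $s$ be the largest size of a feasible set, and let $t'$ be the smallest
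size of an infeasible set. Put
\[
t=s+1,\qquad d=n-s,\qquad k=\fl{n/2},\qquad \beta_n=\binom{n+1}{k+1}=\max_j\binom{n+1}{j}.
\]
Let $\Lambda(n,t)$ be the maximum of $L$ over the problems~(\ref{eq:ssum}) with given $n$ and~$t$.

\begin{utv}
\label{utv:basic}
\begin{enumerate}
\item If the feasible sets are exactly the sets of size less than $\tau$, where $0\le\tau\le n+1$,
then $L=\binom{n+1}{\tau}$.
\item The proportion of feasible sets among the $\ell$-sets does not increase with~$\ell$.
\item Let $B$ consist of the last $|B|\ge\ell$ items. The proportion of sets of weight less than $y$
(or at most $y$) is at least as large among the $\ell$-subsets of $B$ as among those of~$N$.
\item Every problem has a {\em dual} problem with the same weights and the same $L$, whose feasible
sets are the complements of the infeasible sets of the original problem.
\end{enumerate}
\end{utv}
{\bf Proof.} In 1 the extremal sets are those of sizes $\tau-1$ and~$\tau$. For 2, delete a random
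item from a random $(\ell+1)$-set. For 3, take a random $\ell$-set and replace its items outside $B$
by random unused items of~$B$. The result is a uniform $\ell$-subset of $B$ of no greater weight.
For 4, take a capacity slightly less than $w(N)-C$.~$\Box$

\medskip
All constants in $O(\cdot)$ are absolute. From now on $x_1,\dots,x_n$ in probabilistic statements are
independent fair bits, and $X_G=\sum_{i\in G}w_ix_i$. For $G\ne\emptyset$ put
$\sigma_G^2=\sum_{i\in G}w_i^2$ and let $g_G$ be the normal density with the same mean $w(G)/2$ and
variance $\sigma_G^2/4$ as~$X_G$. We use the following cases of the Berry--Esseen
inequality~\cite{Petrov}, the Kolmogorov--Rogozin inequality~\cite{Esseen} and Hoeffding's
inequality~\cite{Hoeffding}. For every interval $I$ of length $|I|$ and every $\lambda>0$,
\begin{align}
\Prob(X_G\in I)&=\int_Ig_G+O\Big(\max_{i\in G}w_i/\sigma_G\Big),\label{eq:be}\\
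\Prob(X_G\in I)&=O\bigg((|I|+\lambda)\Big(\sum_{i\in G}\min\{w_i^2,\lambda^2\}\Big)^{-1/2}\bigg),
\label{eq:kr}\\
\Prob(|X_G-w(G)/2|\ge\lambda)&\le2\exp(-2\lambda^2/\sigma_G^2).\label{eq:hoef}
\end{align}
We also need two standard estimates of binomial coefficients. Uniformly in the integer~$j$,
\begin{equation}
\label{eq:local}
2^{-m}\binom mj=\sqrt{\frac2{\pi m}}\;e^{-2(j-m/2)^2/m}+O(m^{-3/2}).
\end{equation}
In particular, $\beta_n=2^{n+1}\sqrt{2/(\pi n)}\,(1+O(1/n))$. Let
$h(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)$. If $0\le j\le m\le n+1$ and
$j=\theta m+O(1)$, then
\begin{equation}
\label{eq:entr}
\binom mj=2^{mh(\theta)+O(\log n)}.
\end{equation}

\section{The Branch-and-Bound Algorithm}
\label{sec:bnb}

We recall the majoritarian Branch-and-Bound (MBnB) algorithm of~\cite{KP15}. A {\em subproblem of
depth~$j$} is given by a set $Z\subseteq\{1,\dots,j\}$. The items of $Z$ are taken, the other items
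among the first $j$ are rejected, and the items $j+1,\dots,n$ are free. The algorithm starts from
the subproblem of depth~$0$. At each step it processes one waiting subproblem as follows.
\begin{itemize}
\item If $Z$ is infeasible ({\em C0-condition}), the subproblem is discarded.
\item If $Z\cup\{j+1,\dots,n\}$ is feasible ({\em C1-condition}), this set solves the subproblem. It
is compared with the best solution found so far.
\item Otherwise the subproblem is decomposed into the subproblems $Z$ and $Z\cup\{j+1\}$ of depth
$j+1$.
\end{itemize}
The processed subproblems form the {\em MBnB-tree}, and their number is the {\em MBnB complexity}.
Both conditions are preserved when more variables are fixed. Hence every subproblem that satisfies
neither of them occurs in the tree and is decomposed.

The first half of the next proof is the argument behind Propositions 5 and~6 of~\cite{KP15}.

\begin{utv}
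\label{utv:leaves}
The MBnB-tree has $L$ leaves, so the MBnB complexity is $2L-1$.
\end{utv}
{\bf Proof.} A trivial problem has one leaf and one extremal set. Let the problem be nontrivial,
and let $Z$ be a C0-leaf of depth~$j$. Its parent does not satisfy the C0-condition, so $j\in Z$ and
$Z\setminus\{j\}$ is feasible. Since $j=\max Z$ is a lightest item of $Z$, the set $Z$ is minimal
infeasible, and it determines the leaf. Conversely, let $Z$ be minimal infeasible and $j=\max Z$. The
subproblem $Z\setminus\{j\}$ of depth $j-1$ satisfies neither condition, so $Z$ is a C0-leaf of
depth~$j$. Passing to the dual problem exchanges taken and rejected items and exchanges the two
conditions. So the C1-leaves correspond to the maximal feasible sets in the same way.~$\Box$

\medskip
Thus the worst-case MBnB complexity for given $n$ and $t$ is $2\Lambda(n,t)-1$.

Fix $1\le j<n$. For $Z\subseteq\{1,\dots,j\}$, the {\em branch}~$Z$ is the problem with the items
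$j+1,\dots,n$ and the capacity $C-w(Z)$. Let $L_Z$ be its number of extremal sets.

\begin{utv}
\label{utv:branch}
We have $L\le\sum_ZL_Z$. Equality holds if, for each $Z\subseteq\{1,\dots,j-1\}$, at least one of the
branches $Z$ and $Z\cup\{j\}$ is nontrivial.
\end{utv}
{\bf Proof.} The subtree rooted at a node $Z$ of depth $j$ has $L_Z$ leaves. A leaf of smaller depth
can be charged to one of its extensions $Z$ to depth~$j$, which is not in the tree and has $L_Z=1$.
Under the stated condition all subproblems of depth $j-1$ are decomposed, so there are no such
leaves.~$\Box$

\section{Basic properties of extremal sets}
\label{sec:ext}

This section contains the estimates of $L$ from which the upper bounds of Section~\ref{sec:compl}
are derived.

\subsection{Random chains}

We count extremal sets along random chains, as in Lubell's proof of Sperner's theorem~\cite{Lubell},
but the chain runs through only a part of the items. Let $M\subseteq N$ and $|M|=m$. Let $D_0$ be a
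uniform random subset of $N\setminus M$, and let $\pi(1),\dots,\pi(m)$ be an independent uniform
ordering of~$M$. Put $D_j=D_0\cup\{\pi(1),\dots,\pi(j)\}$. Denote by $\tau\in\{0,\dots,m+1\}$ the
number of feasible sets among $D_0,\dots,D_m$. Let $\chi_0$ be the indicator of the event that
$D_\tau$ exists and is minimal infeasible. Let $\chi_1$ be the indicator of the event that
$D_{\tau-1}$ exists and is maximal feasible.

\begin{lem}
\label{lem:chain}
$\displaystyle L=2^{n-m}\,\E\left[\binom m\tau\chi_0+\binom m{\tau-1}\chi_1\right]
\le2^{n-m}\,\E\binom{m+1}\tau.$
\end{lem}
{\bf Proof.} The set $D_j$ is uniform among the $2^{n-m}\binom mj$ sets with $j$ items in~$M$. If it
is minimal infeasible then $\tau=j$, and if it is maximal feasible then $\tau=j+1$. Summing over $j$
gives the equality, and Pascal's rule gives the inequality.~$\Box$

\medskip
For $M=N$ and a nontrivial problem we always have $t'\le\tau\le t$. This gives the following.

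\begin{sled}
\label{sled:simple}
Every problem has $L\le\beta_n$. A nontrivial problem has $L\le\max_{t'\le j\le t}\binom{n+1}j$.
\end{sled}

Call $q$ {\em central} if $\binom{n+1}q=\beta_n$, that is, if $q\in\{\lceil n/2\rceil,k+1\}$. Call a
set {\em $q$-exceptional} if it is feasible and has at least $q$ items, or is infeasible and has
fewer than $q$ items.

\begin{lem}
\label{lem:stab}
Every problem has a central $q$ such that the number of $q$-exceptional sets of each size is at most
$2n^3(\beta_n-L)$.
\end{lem}
{\bf Proof.} Take $M=N$. Call $\pi$ {\em good} if $\tau$ is central and $\chi_0=\chi_1=1$. If $\tau$
is not central, then $\binom{n+1}\tau\le\binom{n+1}{k+2}\le\beta_n-\beta_n/(n+1)$. If $\tau$ is
central, then both $\binom n\tau$ and $\binom n{\tau-1}$ are at least $\beta_n/(n+1)$. So for every
$\pi$ that is not good, the square bracket in Lemma~\ref{lem:chain} is at most
$\beta_n-\beta_n/(n+1)$. Hence
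\[
\Prob(\pi\mbox{ is not good})\le\rho:=(n+1)(\beta_n-L)/\beta_n.
\]

Swapping two adjacent items of a good ordering does not change~$\tau$. Indeed, the swap changes just
one set~$D_i$. If $i=\tau-1$, the new set is a proper subset of $D_\tau$ and so is feasible. If
$i=\tau$, it properly contains $D_{\tau-1}$ and so is infeasible. For other $i$ neither
$D_{\tau-1}$ nor $D_\tau$ changes.

Any fixed permutation of the positions is a product of fewer than $n^2$ adjacent swaps. When these
are applied to $\pi$ one after another, every intermediate ordering is uniform. So with probability
at least $1-n^2\rho$ all these orderings are good and share one central value of~$\tau$. If the
permutation of the positions is itself chosen uniformly, the first and the last orderings are
independent. Therefore
\[
1-n^2\rho\le\sum_{q\ \rm central}\Prob(\tau=q)^2\le\max_{q\ \rm central}\Prob(\tau=q).
\]
Take $q$ that attains the maximum. If $D_\ell$ is $q$-exceptional then $\tau\ne q$. So there are at
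most $\binom n\ell n^2\rho\le2n^3(\beta_n-L)$ such sets of size~$\ell$.~$\Box$

\subsection{Normal approximation}

In the rest of Section~\ref{sec:ext} we assume that $n$ is larger than a suitable absolute constant.
Let $m=\fl{n/3}$, let $M$ be the last $m$ items, and let $U$ be the $m$ items just before them. We
scale the weights and the capacity so that $w(M)=m$, and call such a problem {\em normalized}. All
weights outside $M$ are then at least~$1$.

Put $T_j=w_{\pi(1)}+\dots+w_{\pi(j)}$, $p_j=2^{-m-1}\binom{m+1}j$ and $p^*=\max_jp_j=O(n^{-1/2})$.
For $0\le y<p^*$ the set $J_y=\{j\in\{1,\dots,m\}:p_j>y\}$ consists of consecutive integers
$j_1,\dots,j_2$. The event $\tau\in J_y$ means that $w(D_0)$, which we identify with
$X_{N\setminus M}$, lies in the interval $I_y=(C-T_{j_2},\,C-T_{j_1-1}]$. This interval depends only
on~$\pi$. Lemma~\ref{lem:chain} gives
\begin{equation}
\label{eq:layer}
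2^{-n-1}L\le\E p_\tau\le2^{-m-1}+\int_0^{p^*}\Prob(X_{N\setminus M}\in I_y)\,dy.
\end{equation}

\begin{lem}
\label{lem:tame}
There is an absolute constant $K\ge1$ such that every normalized problem with $L\ge\beta_n/3$
satisfies
\begin{equation}
\label{eq:tame}
\sum_{i\in N}\min\{w_i^2,n\}\le Kn.
\end{equation}
\end{lem}
{\bf Proof.} Let $V=\sum_{i\notin M}\min\{w_i^2,n\}\le n^2$. We have $\E|I_y|=|J_y|$ and
$\int_0^{p^*}|J_y|\,dy\le1$. Apply (\ref{eq:kr}) with $\lambda=\sqrt n$ for each fixed~$\pi$. Then
(\ref{eq:layer}) gives
\[
2^{-n-1}L\le2^{-m-1}+O\big((1+p^*\sqrt n)V^{-1/2}\big)=O(V^{-1/2}).
\]
Since $L\ge\beta_n/3$, we get $V=O(n)$. The items of $M$ are the lightest and form at most a half of
all items, so they contribute at most $V$ to the sum in~(\ref{eq:tame}).~$\Box$

\medskip
A normalized problem satisfying (\ref{eq:tame}) is called {\em tame}. Each item of $M\cup U$ is
preceded by at least $n/3$ items. So in a tame problem all weights in $M\cup U$ are at most
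$\sqrt{3K}$.

\begin{lem}
\label{lem:gauss}
Let the problem be tame, let $M\cup U\subseteq G\subseteq N$, and put $H=N\setminus G$,
$\sigma=\sigma_G$ and $Y=2C-w(G)-2X_H$. Then
\[
\frac L{\beta_n}\le\frac{\sqrt n}\sigma\,\E e^{-Y^2/(2\sigma^2)}
+O\Big(n^{-1/2}+n^{-2}\sum_{i\in G}w_i^4\Big).
\]
\end{lem}
{\bf Proof.} Since $\sigma_U^2\ge m$, we have $g_U=O(n^{-1/2})$, $g_U'=O(n^{-1})$ and
$g_U^{(4)}=O(n^{-5/2})$ uniformly. The first two bounds also hold for
$f(z)=\E g_U(z-X_{N\setminus(M\cup U)})$. By (\ref{eq:be}) applied to $U$, every interval $I$
satisfies $\Prob(X_{N\setminus M}\in I)=\int_If+O(n^{-1/2})$. Substituting this
in~(\ref{eq:layer}), we obtain
\begin{align*}
2^{-n-1}L&\le\sum_{j=1}^mp_j\,\E\int_{C-T_j}^{C-T_{j-1}}f(z)\,dz+O(1/n)\\
&=\sum_{j=1}^mp_j\,\E\big[w_{\pi(j)}f(C-T_{j-1})\big]+O(1/n).
\end{align*}

Let $p'_j=2^{-(m-1)}\binom{m-1}{j-1}$. This sequence is unimodal and
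$p_j=(p'_{j-1}+2p'_j+p'_{j+1})/4$, so $\sum_j|p_j-p'_j|\le\max_jp'_j=O(n^{-1/2})$. Hence we may
replace $p_j$ by $p'_j$ at a cost of $O(1/n)$. Given $\pi(j)=i$, the preceding items form a uniform
$(j-1)$-subset of $M\setminus\{i\}$. The mixture of these distributions with the coefficients $p'_j$
is the uniform distribution on all subsets of $M\setminus\{i\}$. So the new sum equals
\[
\frac1m\sum_{i\in M}w_i\,\E f(C-X_{M\setminus\{i\}})=\E f(C-X_M)+O(1/n),
\]
where we used $w(M)=m$. Thus $2^{-n-1}L\le\E g_U(C-X_{N\setminus U})+O(1/n)$.

Next we use Lindeberg's replacement method~\cite{Lindeberg}. For $i\in G\setminus U$, one at a time,
replace $w_ix_i$ by an independent normal variable with the same mean and variance. Both variables
are symmetric about their mean, so their first three moments agree. By Taylor's formula the
replacement changes the expectation by $O(w_i^4n^{-5/2})$. After all replacements the expectation is
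$\E g_G(C-X_H)$. Finally,
\[
g_G(C-X_H)=\sqrt{2/\pi}\;\sigma^{-1}e^{-Y^2/(2\sigma^2)}.
\]
Division by $2^{-n-1}\beta_n=\sqrt{2/(\pi n)}\,(1+O(1/n))$ completes the proof.~$\Box$

\subsection{Light and heavy items}

We now distinguish two cases according to the size of~$w_1$. Separating a few large weights from a
nearly normal remainder is a familiar device for threshold functions, see Servedio~\cite{Servedio}.
Here it has to be done with no loss in the leading constant.

\begin{lem}
\label{lem:light}
There is an absolute constant $\delta>0$ with the following property. If a tame problem has
$w_1\le\delta n$ and has a feasible set of size $\ell$, where $n/2\le\ell\le5n/6$, then
\[
L\le\left(\sqrt{(n-\ell)/\ell}+O(n^{-1/2})\right)\beta_n.
\]
\end{lem}
{\bf Proof.} Let $B$ be the last $\ell$ items and $A=N\setminus B$. Since $M\subseteq B$, we have
$C\ge w(B)\ge\ell$. Put $a=\ell/(n-\ell)\in[1,5]$. We must show that
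$L/\beta_n\le a^{-1/2}+O(n^{-1/2})$. Note that $a^{-1/2}>0.44$.

Let $\eta\in(0,1)$ be a constant to be chosen, $H=\{i:w_i>\eta\sqrt n\}$, $G=N\setminus H$ and
$\sigma=\sigma_G$. By (\ref{eq:tame}), $|H|\le K/\eta^2$. So for large $n$ we have $H\subseteq A$,
$M\cup U\subseteq G$ and $n/4\le\sigma^2\le Kn$. Put $a_i=a$ for $i\in A$, $a_i=1$ for $i\in B$, and
\[
V=\frac1n\sum_{i\in G}(w_i-a_i)^2\le K+25.
\]
For $i\in G$ and large $n$ we have $|w_i-a_i|\le\eta\sqrt n$, and therefore
$w_i^4\le8\eta^2n(w_i-a_i)^2+8\cdot5^4$. So the error term in Lemma~\ref{lem:gauss} is at most
$c_1\eta^2V+O(n^{-1/2})$, where $c_1$ does not depend on~$\eta$. Put
$\kappa=\frac12(K+30)^{-3/2}$, fix $\eta$ with $c_1\eta^2\le\kappa$, and let $\delta=\eta^2/(20K)$.
Then $w(H)\le n/20$, $\kappa V<0.1$, and
\begin{equation}
\label{eq:start}
\frac L{\beta_n}\le\frac{\sqrt n}\sigma\,\E e^{-Y^2/(2\sigma^2)}+\kappa V+O(n^{-1/2}).
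\end{equation}

Let $\Gamma=w(B)-w(A\setminus H)$. From $C\ge w(B)$ we get $Y\ge\Gamma-2w(H)$. If
$\Gamma-2w(H)\ge2\sigma$, then (\ref{eq:start}) gives $L/\beta_n\le2e^{-2}+0.1+o(1)<0.44$, as
required. So assume that $\Gamma<2w(H)+2\sigma$. Sum the identity
$w_i^2=(w_i-a_i)^2+2a_iw_i-a_i^2$ over~$G$. Since $\sum_{i\in N}a_i^2=(a+1)\ell=an$, we obtain
\[
\sigma^2\ge nV+2a(w(B)-\Gamma)+2w(B)-(a+1)\ell\ge nV+an-2a\Gamma.
\]
Hence
\begin{equation}
\label{eq:var}
\sigma^2/n\ge a+V-4a\,w(H)/n-O(n^{-1/2}).
\end{equation}

Suppose first that $w_1\le2\sigma$. Then $w(H)=O(\sqrt n)$. By (\ref{eq:start}) and~(\ref{eq:var}),
\[
L/\beta_n\le(a+V)^{-1/2}+\kappa V+O(n^{-1/2})\le a^{-1/2}+O(n^{-1/2}),
\]
because the derivative of $z^{-1/2}$ is at most $-\kappa$ for $0<z\le K+30$.

Now suppose that $w_1>2\sigma$. Then $1\in H$, and changing $x_1$ changes $Y$ by more than
$4\sigma$. So $|Y|>2\sigma$ with probability at least $1/2$, and the expectation in (\ref{eq:start})
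is at most $(1+e^{-2})/2$. By~(\ref{eq:var}), $\sigma^2/n\ge0.8a-o(1)$. Therefore
$L/\beta_n\le0.64\,a^{-1/2}+0.1+o(1)<a^{-1/2}$.~$\Box$

\medskip
The next lemma uses the observation of Erd\H os~\cite{Erdos} that sets whose weights lie in a short
interval form an antichain.

\begin{lem}
\label{lem:heavy}
If a tame problem has $w_1>\delta n$, then there are an index $1\le j\le K$ and an antichain
${\cal A}$ of subsets of $\{1,\dots,j\}$ such that $\sum_{Z\notin{\cal A}}L_Z\le2^ne^{-cn}$, where
$c>0$ is an absolute constant. Consequently,
\begin{equation}
\label{eq:heavy}
L\le\sum_{Z\in{\cal A}}L_Z+2^ne^{-cn}\le\big(2^{-j}|{\cal A}|+O(1/n)\big)\beta_n
\le\big(1/2+O(1/n)\big)\beta_n.
\end{equation}
\end{lem}
{\bf Proof.} Let $\ell$ be the number of weights greater than $\sqrt n$, so $1\le\ell\le K$. There is
an index $j\le\ell$ with $w_{j+1}\le w_j/(4K)$, since otherwise
$w_{\ell+1}>\delta n(4K)^{-K}>\sqrt n$. Take the least such~$j$. Then $w_j\ge\delta n(4K)^{-K}$ and
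$w_{j+1}+\dots+w_\ell\le w_j/4$.

Let $N'=\{j+1,\dots,n\}$ and $\mu=w(N')/2$. The items $j+1,\dots,\ell$ contribute at most $w_j/8$ to
$|X_{N'}-\mu|$. The squares of the other weights in $N'$ sum to at most~$Kn$. So (\ref{eq:hoef})
gives $\Prob(|X_{N'}-\mu|\ge w_j/2)\le2e^{-c'n}$ with an absolute constant $c'>0$. Put
\[
{\cal A}=\{Z\subseteq\{1,\dots,j\}:|C-w(Z)-\mu|<w_j/2\}.
\]
This is an antichain, because the weights of two distinct comparable subsets of $\{1,\dots,j\}$
differ by at least~$w_j$. In a branch $Z\notin{\cal A}$, either the feasible sets or the infeasible
sets number at most $2^{n+1}e^{-c'n}$. If the branch is nontrivial, each extremal set belongs to this
small class or differs from one of its members by one item. Hence $L_Z\le1+(n+1)2^{n+1}e^{-c'n}$,
which proves the first claim.

The inequalities (\ref{eq:heavy}) follow from Proposition~\ref{utv:branch}, from
$L_Z\le\beta_{n-j}=2^{-j}\beta_n(1+O(1/n))$, and from Sperner's bound
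$|{\cal A}|\le\binom j{\fl{j/2}}\le2^{j-1}$.~$\Box$

\begin{sled}
\label{sled:upper}
Let $n/2\le\ell\le n$. If a problem has a feasible set of size $\ell$ or an infeasible set of size
$n-\ell$, then
\[
L\le\left(\max\left\{1/2,\sqrt{(n-\ell)/\ell}\right\}+O(n^{-1/2})\right)\beta_n.
\]
\end{sled}
{\bf Proof.} By duality it is enough to treat a feasible set. Replacing $\ell$ by
$\min\{\ell,\fl{5n/6}\}$ does not change the maximum. We may assume that $L\ge\beta_n/3$, so the
normalized problem is tame. Now apply Lemma~\ref{lem:light} or Lemma~\ref{lem:heavy}.~$\Box$

\section{The MBnB complexity bounds}
\label{sec:compl}

In this section $k+2\le t\le n$, and we put $r=t-k-2=s-k-1\ge0$. Note that $d\ge1$ and that $s-d$ is
$2r+1$ or $2r+2$. We begin with two families of hard problems. The first has two distinct weights,
like the example given for $r=0$ in~\cite{KP15}.

\begin{utv}
\label{utv:two}
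Let $z_i=(2r+1)(1/2-i/d)$ and $\tau_i=k+1-i+\fl{1/2+z_i}$. Then
\[
\Lambda(n,t)\ge L^*:=\sum_{i=0}^d\binom di\binom{s+1}{\tau_i}.
\]
\end{utv}
{\bf Proof.} Take $d$ items of weight $d+2r+1$, $s$ items of weight $d$, and $C=sd$. The largest
size of a feasible set is~$s$. Consider the branches of depth~$d$. A branch $Z$ with $|Z|=i$ has $s$
items of weight $d$ and the capacity $sd-i(d+2r+1)$. It is nontrivial for $i\ge1$, because
$d+2r+1\le s$. Its feasible sets are those of size less than $\fl{s-i-i(2r+1)/d}+1=\tau_i$. Apply
Propositions \ref{utv:basic} and~\ref{utv:branch}.~$\Box$

\medskip
By Vandermonde's identity,
\begin{equation}
\label{eq:diff}
\beta_n-L^*=\sum_{i=0}^d\binom di\left(\binom{s+1}{k+1-i}-\binom{s+1}{\tau_i}\right),
\end{equation}
and the terms with $|z_i|<1/2$ vanish.

\begin{utv}
\label{utv:heavy}
We have $\Lambda(n,t)\ge\binom nk+\binom ns-s\ge\beta_n/2$. If $n$ is odd and $t\le n-1$, then also
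$\Lambda(n,t)\ge2\binom{n-1}k+2\binom{n-1}s-s\ge2\binom{n-1}k$.
\end{utv}
{\bf Proof.} Take $j=1$ for the first claim and $j=2$ for the second, and put $m=n-j$. Give the first
$j$ items the weight $s-k+1/4$, the next $d-j$ items the weight $1+1/(4n)$, and the last $s$ items
the weight~$1$. Let $C=s$. Multiplication by $4n$ makes these data integral. The set $B$ of the last
$s$ items is a largest feasible set. Any $i$ of the last $m$ items have total weight in $[i,i+1/4)$.

Consider the branches of depth~$j$. In the branch $\emptyset$ the feasible sets are $B$ and the sets
of size less than~$s$. The extremal sets are all $s$-sets and the $(s-1)$-sets not contained in $B$,
so $L_\emptyset=\binom{m+1}s-s$. A branch $\{i\}$ has the capacity $k-1/4$, is nontrivial, and has
$L_{\{i\}}=\binom{m+1}k$. For $j=2$ the branch $\{1,2\}$ has the capacity $2k-s-1/2$, so
$L_{\{1,2\}}=\binom{2k}{2k-s}=\binom{n-1}s$. By Proposition~\ref{utv:branch} these numbers add up
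to~$L$. The remaining inequalities follow from $2\binom nk\ge\beta_n$ and
$\binom{m+1}s\ge m+1>s$.~$\Box$

\medskip
We can now prove the main results. Recall that the worst-case MBnB complexity is $2\Lambda(n,t)-1$.

\begin{teor}
\label{th:asym}
Uniformly for $\fl{n/2}+2\le t\le n$,
\[
\Lambda(n,t)=\left(\max\left\{\frac12,\sqrt{\frac{n-t+1}{t-1}}\right\}+O(n^{-1/2})\right)
\binom{n+1}{\fl{n/2}+1}.
\]
The statement becomes false if $O(n^{-1/2})$ is replaced by $o(n^{-1/2})$.
\end{teor}
{\bf Proof.} We may assume that $n$ is large. The upper bound is Corollary~\ref{sled:upper} with
$\ell=s$. If $d<n/5$, the maximum equals $1/2$ and the lower bound is given by
Proposition~\ref{utv:heavy}.

Let $d\ge n/5$. Let $i$ be binomial with parameters $d$ and $1/2$, and put $\xi=(2i-d)/\sqrt d$.
Since $\tau_i=s-si/d+O(1)$, formula (\ref{eq:local}) gives
\[
2^{-n-1}L^*=\sqrt{\frac2{\pi s}}\;\E e^{-s\xi^2/(2d)}+O(1/n).
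\]
The function $e^{-sz^2/(2d)}$ has total variation~$2$. So by (\ref{eq:be}) the expectation is within
$O(n^{-1/2})$ of its value for a standard normal $\xi$, which is $(1+s/d)^{-1/2}=\sqrt{d/n}$. Hence
$L^*/\beta_n=\sqrt{d/s}+O(n^{-1/2})$, and the formula is proved.

For the last claim, again let $d\ge n/5$, and let $r\ge1$. By (\ref{eq:local}), consecutive
coefficients $\binom{s+1}j$ differ by $O(2^s/s)$. Also $|\fl{1/2+z}|\le4z^2$ for all real $z$, and
$\E4z_i^2=(2r+1)^2/d$. So (\ref{eq:diff}) gives $L^*/\beta_n\ge1-O(r^2n^{-3/2})$. On the other hand,
$\sqrt{d/s}\le1-(s-d)/(2s)\le1-r/n$. Take $r=\fl{\gamma\sqrt n}$ with a small constant $\gamma>0$.
Then $\Lambda(n,t)/\beta_n-\sqrt{d/s}\ge\gamma/(2\sqrt n)$ for all large~$n$.~$\Box$

\medskip
When $t$ is a little larger than $4n/5$, the problems of Proposition~\ref{utv:heavy} are exactly the
hardest ones. We show that any gain in the branches $\emptyset$ and $\{1,2\}$ forces a loss at least
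as large in the other branches. The proof exchanges items between sets while keeping their total
weight, as in the classical asummability conditions of threshold logic~\cite{Muroga}.

\begin{teor}
\label{th:exact}
There are absolute constants $K_0$ and $n_0$ such that for $n\ge n_0$ and
$4n/5+K_0\sqrt n\le t\le n-1$,
\[
\Lambda(n,t)=
\begin{cases}
\displaystyle\binom n{n/2}+\binom n{t-1}-(t-1)&\mbox{if $n$ is even},\\[3ex]
\displaystyle2\binom{n-1}{(n-1)/2}+2\binom{n-1}{t-1}-(t-1)&\mbox{if $n$ is odd}.
\end{cases}
\]
\end{teor}
{\bf Proof.} The lower bound is Proposition~\ref{utv:heavy}. For the upper bound take a normalized
problem with $L=\Lambda(n,t)\ge\beta_n/2$. It is tame by Lemma~\ref{lem:tame}.

{\it Step 1: the heavy items.} Choose $K_0\ge1$ so large that the bound of Lemma~\ref{lem:light} with
$\ell=\min\{s,\fl{5n/6}\}$ is less than $\beta_n/2$ for large~$n$. Then $w_1>\delta n$. Take $j$ and
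${\cal A}$ from Lemma~\ref{lem:heavy}, and put $N'=\{j+1,\dots,n\}$ and $m=n-j$. For $j\ge3$ we have
$2^{-j}\binom j{\fl{j/2}}\le3/8$. So (\ref{eq:heavy}) leaves two possibilities: either $j=1$ and
$|{\cal A}|=1$, or $j=2$ and ${\cal A}=\{\{1\},\{2\}\}$. It also shows that
$L_Z\ge(1-O(1/n))\beta_m$ for each $Z\in{\cal A}$. Apply Corollary~\ref{sled:upper} to these
branches. We get a positive integer $u=O(\sqrt n)$ such that in each of them
\begin{equation}
\label{eq:band}
\begin{array}{l}
\mbox{all sets of size at most $m/2-u$ are feasible,}\\
\mbox{all sets of size at least $m/2+u$ are infeasible.}
\end{array}
\end{equation}

Let $B$ be the last $s$ items. Then $w(B)\le C$, and $B\subseteq N'$ because $s\le n-2$. As
$s\ge4n/5$, the branch $\emptyset$ violates~(\ref{eq:band}). So in both cases ${\cal A}$ consists of
the singletons $\{i\}$, $i\le j$. If $j=1$ and $n$ is odd, then
\[
L\le\beta_{n-1}+2^ne^{-cn}=\Big(1-\frac1{n+1}\Big)\,2\binom{n-1}k+2^ne^{-cn}<2\binom{n-1}k,
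\]
contrary to Proposition~\ref{utv:heavy}. Hence $m\in\{2k-2,2k-1\}$.

{\it Step 2: the branches $\{i\}$.} Put $\Delta=\sum_{i\le j}(\beta_m-L_{\{i\}})\ge0$.
Lemma~\ref{lem:stab} gives each branch $\{i\}$ a value $q_i$, central for $m$ items, with at most
$2n^3\Delta$ exceptional sets of each size. Both $q_i$ and $m+1-q_i$ lie in $\{k-1,k\}$. Since
$s\ge4n/5$ and $0.8\,h(5/8)>0.763$, formula (\ref{eq:entr}) gives
\begin{equation}
\label{eq:eps}
2n^3\Delta\Big/\min\left\{\binom s{k-1},\binom sk\right\}\le\varepsilon:=2^{-0.76n}\Delta.
\end{equation}

{\it Step 3: the branch $\emptyset$.} Let $p$ be the proportion of infeasible sets among the
$(s-1)$-subsets of $N'$ in this branch. We first show that $p\le2\varepsilon$. Put $A=N'\setminus B$
and $q=q_1$. An infeasible $(s-1)$-set is heavier than $B$, so its complement in $N'$ is an
$(|A|+1)$-set lighter than~$A$. Let $Y$ be a uniform $(|A|+1)$-subset of~$B$. By
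Proposition~\ref{utv:basic}, $w(Y)<w(A)$ with probability at least~$p$. Let $R$ be a uniform subset
of $B\setminus Y$ of size $q-|Y|$. If $w(Y)<w(A)$, then in the branch $\{1\}$ either the $q$-set
$Y\cup R$ is feasible or the $(q-1)$-set $A\cup R$ is infeasible. So one of them is exceptional. The
first is uniform on a family of $\binom sq$ sets, and the second is uniform on a family of
$\binom s{m+1-q}$ sets. By (\ref{eq:eps}), $p\le2\varepsilon$.

Next, every infeasible set $X$ of the branch $\emptyset$ has at least $s-2u$ items. Otherwise put
$P=X\setminus B$ and choose $Q\subseteq B\setminus X$ with $|Q|=|P|+2u+1$. Then $w(P)>w(Q)$. Add to
both sets the same $\fl{m/2}-u-|P|$ items of $N'\setminus(P\cup Q)$, which is possible because
$2|P|+2u+1\le m$. We get a set of size $\fl{m/2}-u$ that is heavier than a set of size
$\fl{m/2}+u+1$. This contradicts~(\ref{eq:band}).

There are at most $2^{h(1/5)n+o(n)}$ subsets of $N'$ of size at least $s-2u$, and $h(1/5)<0.722$. For
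each size up to $s-1$ the proportion of infeasible sets is at most~$p$. An extremal set of size at
most $s-2$ is infeasible or is obtained from an infeasible set by deleting one item. So there are at
most $2^{0.73n}p$ such extremal sets.

It remains to count the extremal sets of size at least $s-1$. All $(s+1)$-sets are infeasible, so no
extremal set is larger than that. Let ${\cal G}$ be the family of minimal infeasible $(s+1)$-sets.
Let ${\cal F}$ be the family of $(s-1)$-sets that lie in a feasible $s$-set. No member of ${\cal F}$
is extremal, and we claim that $|{\cal F}|\ge s+|{\cal G}|$. If ${\cal G}$ is empty, the subsets of
$B$ show this. Otherwise each member of ${\cal G}$ contains $\binom{s+1}2\ge2s$ members
of~${\cal F}$. Each member of ${\cal F}$ lies in at most $\binom{m-s+1}2\le\frac12\binom{s+1}2$
members of~${\cal G}$. So $|{\cal F}|\ge\max\{2s,2|{\cal G}|\}$, and the claim follows. Altogether,
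\begin{equation}
\label{eq:empty}
L_\emptyset\le\binom m{s-1}-|{\cal F}|+\binom ms+|{\cal G}|+2^{0.73n}p\le\binom{m+1}s-s+\frac\Delta2.
\end{equation}

{\it Step 4: the branch $\{1,2\}$, when $j=2$.} Let $Y\subseteq N'$ be feasible in this branch. Then
\[
w(Y)+w(B)\le(C-w_1)+(C-w_2).
\]
Split the symmetric difference of $Y$ and $B$ into any two parts $R_1,R_2$, and put
$Y_i=(Y\cap B)\cup R_i$. Then $w(Y_1)+w(Y_2)=w(Y)+w(B)$, so $Y_i$ is feasible in the branch $\{i\}$
for some~$i$. If the parts are as equal in size as possible, (\ref{eq:band}) gives
$|Y|\le m-s+2u+1\le n/5+O(\sqrt n)$.

Put $y=2k-s$, so $1\le y\le n/5$. Let $p'$ be the proportion of feasible sets among the $y$-sets of
this branch. A uniform $y$-subset $Y$ of $B$ is feasible with probability at least~$p'$. Split
$B\setminus Y$ at random into two halves $R_1,R_2$ of size $s-k$. Then each $Y_i$ is a uniform
$k$-subset of~$B$. A $k$-set that is feasible in the branch $\{i\}$ is exceptional there, because
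$k\ge q_i$. By (\ref{eq:eps}), $p'\le2\varepsilon$.

Apply Lemma~\ref{lem:chain} to the branch $\{1,2\}$, with the chain running through all of~$N'$. We
always have $\tau\le n/5+O(\sqrt n)$, and $\Prob(\tau>y)=p'$. Therefore
\begin{equation}
\label{eq:full}
L_{\{1,2\}}\le\binom{m+1}y+2^{0.73n}p'\le\binom{m+1}{2k-s}+\frac\Delta2.
\end{equation}

{\it Step 5: summation.} The branches $\{i\}$ contribute $j\beta_m-\Delta$, and $-\Delta$ cancels the
last terms of (\ref{eq:empty}) and~(\ref{eq:full}). By Proposition~\ref{utv:branch},
\[
L\le
\begin{cases}
\binom{2k}k+\binom{2k}s-s&\mbox{if }n=2k,\ j=1,\\[1ex]
2\binom{2k-1}k+\binom{2k-1}s-s+\binom{2k-1}{s-1}&\mbox{if }n=2k,\ j=2,\\[1ex]
2\binom{2k}k+\binom{2k}s-s+\binom{2k}s&\mbox{if }n=2k+1,\ j=2.
\end{cases}
\]
The first two expressions are equal, and the theorem follows.~$\Box$

\medskip
When $t-n/2=O(\sqrt n)$, the error term of Theorem~\ref{th:asym} hides the difference between
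$\Lambda(n,t)$ and~$\beta_n$. Our last theorem measures this difference. Its proof averages over
cyclic shifts, in the manner of Katona~\cite{Katona}.

\begin{teor}
\label{th:gap}
Let $\fl{n/2}+3\le t\le n$, $r=t-\fl{n/2}-2$ and $\theta=r/(2r+1)$. Then, uniformly in~$t$,
\[
\binom{n+1}{\fl{n/2}+1}-\Lambda(n,t)=2^{nh(\theta)+O(\log n)}.
\]
\end{teor}
{\bf Proof.} A nonzero term of (\ref{eq:diff}) has $i\le\theta d$ or $d-i\le\theta d$. Since
$s-d=2r+O(1)$, we have $r+\theta d=\theta s+O(1)$. In the first case
$(s+1)-(k+1-i)=r+1+i\le\theta s+O(1)$. In the second case $k+1-i\le r+2+\theta d=\theta s+O(1)$. As
$\theta<1/2$, formula (\ref{eq:entr}) bounds each term by $2^{nh(\theta)+O(\log n)}$. This gives the
upper estimate of $\beta_n-\Lambda(n,t)$.

For the lower estimate take any problem with parameters $n$ and $t$, and take $q$ from
Lemma~\ref{lem:stab}. Let $B$ be the last $s'=q+r\le s$ items, and let $A$ be the other $d'=n-s'$
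items. Denote their mean weights by $b$ and~$a$. Then $a\ge b$ and $(q+r)b\le C$. Put
$i=\fl{\theta d'}$. Let ${\cal F}_0$ be the family of $q$-sets with exactly $i$ items in~$A$. Let
${\cal F}_1$ be the family of $(q-1)$-sets with exactly $d'-i$ items in~$A$. Then
\[
|{\cal F}_0|=\binom{d'}i\binom{s'}{r+i},\qquad
|{\cal F}_1|=\binom{d'}i\binom{s'}{r+i+2q-n-1}.
\]
Both families are nonempty, because $r\ge1$ and $0\le2q-n\le2$. We have $r+i=\theta s'+O(1)$, so by
(\ref{eq:entr}) both have size $2^{nh(\theta)+O(\log n)}$.

The mean weights of the sets in ${\cal F}_0$ and ${\cal F}_1$ are
\[
\mu_0=qb+i(a-b),\qquad\mu_1=(q-1)b+(d'-i)(a-b).
\]
From $(r+1)i\le r(d'-i)$ we get $(r+1)\mu_0\le r\mu_1+(q+r)b\le r\mu_1+C$. Hence $\mu_0\le C$ or
$\mu_1>C$.

Independent cyclic shifts of $A$ and $B$ split ${\cal F}_0$ and ${\cal F}_1$ into orbits of size at
most~$n^2$. The mean weight in an orbit is $\mu_0$ or $\mu_1$, respectively. If $\mu_0\le C$, every
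orbit in ${\cal F}_0$ contains a feasible set. If $\mu_1>C$, every orbit in ${\cal F}_1$ contains an
infeasible set. These sets are $q$-exceptional, so Lemma~\ref{lem:stab} gives
$2n^3(\beta_n-L)\ge n^{-2}\min\{|{\cal F}_0|,|{\cal F}_1|\}$.~$\Box$

\section{Comparison of bounds}
\label{sec:comp}

As in~\cite{KP15}, we denote Grishukhin's bound $2\beta_n-1$ by B1, the bound
$2\binom{n+1+t-t'}t-1$ of~\cite{KP10} by B2, and the bound of~\cite{KP15} by~B3. Since
$\binom t{k+1}\le2^{-d}\beta_n$, the bound (\ref{eq:old}) is asymptotically equal to B1 whenever
$n-t\to\infty$. The following table gives the limits of the ratios to B1 when $t/n$ tends to a
constant $\alpha\in(1/2,1)$.

\begin{center}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\alpha$ & $3/5$ & $2/3$ & $3/4$ & $[4/5,1)$\\
\hline
B3 & 1 & 1 & 1 & 1\\
\hline
Worst case (Theorem~\ref{th:asym}) & 0.816 & 0.707 & 0.577 & 0.5\\
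\hline
\end{tabular}}
\end{center}

For large $n$ our results improve B3 at every $t$ where an improvement is possible.

\begin{sled}
For sufficiently large $n$, the bound B3 is attained if and only if $t\le\fl{n/2}+2$ or $t=n$. For
all other $t$ it exceeds the worst-case MBnB complexity by at least $2^{0.9n}$.
\end{sled}
{\bf Proof.} Examples for $t\le k+2$ are given in~\cite{KP15}. For $t\ge k+2$, the bound B3 states
that $L\le\beta_n-\binom t{k+1}+1$. For $t=n$ the right side is $\binom nk+1$, which is attained by
Proposition~\ref{utv:heavy}. Let $k+3\le t\le0.9n$. Then $\binom t{k+1}\le2^{0.9n}$, while
Theorem~\ref{th:gap} gives $\beta_n-\Lambda(n,t)\ge2^{0.91n}$, because $h(\theta)\ge h(1/3)>0.918$.
Finally, let $0.9n<t\le n-1$. Then $\binom t{k+1}\le\binom{n-1}{k+1}=(1/4+o(1))\beta_n$, while
Theorem~\ref{th:asym} gives $\Lambda(n,t)=(1/2+o(1))\beta_n$.~$\Box$

\medskip
The bound B2 involves the extra parameter $t'$ and holds for other branching rules as well. For the
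MBnB algorithm it is never better than Corollary~\ref{sled:simple}, since
\[
\binom{n+1+t-t'}t=\sum_{j=t'}^t\binom{t-t'}{t-j}\binom{n+1}j.
\]
Corollary~\ref{sled:upper} with $\ell=n-t'$ also gives the counterpart of the upper bound of
Theorem~\ref{th:asym} for $t'\le n/2$.

\section{Conclusion}
\label{sec:conc}

Together with the cases settled in~\cite{KP15}, Theorem~\ref{th:asym} determines the worst-case MBnB
complexity asymptotically for all~$t$. For $n/2<t\le4n/5$, problems with at most two distinct weights
are asymptotically the hardest. Beyond $4n/5$ this role passes to problems with one or two very heavy
items, and in the range of Theorem~\ref{th:exact} they are exactly the hardest.

We have not computed the constants in our estimates, so for small $n$ the bound (\ref{eq:old}) and
Corollary~\ref{sled:simple} remain the ones to use. The exact value of $\Lambda(n,t)$ for
$\fl{n/2}+3\le t<4n/5+K_0\sqrt n$ is still open. It would also be interesting to find the asymptotic
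worst case when both $t$ and $t'$ are prescribed.

\begin{thebibliography}{99}

\bibitem{Chvatal}
V.~Chv\'atal, Hard knapsack problems, {\em Operations Research} {\bf 28}(6) (1980) 1402--1411.

\bibitem{Erdos}
P.~Erd\H os, On a lemma of Littlewood and Offord, {\em Bull. Amer. Math. Soc.} {\bf 51} (1945)
898--902.

\bibitem{Esseen}
C.-G.~Esseen, On the Kolmogorov--Rogozin inequality for the concentration function,
{\em Z. Wahrscheinlichkeitstheorie verw. Gebiete} {\bf 5} (1966) 210--216.

\bibitem{Finkel}
Y.~Finkelshtein, {\em Approximate Methods and Applied Problems in Discrete Programming} (in Russian)
(Nauka, 1976).

\bibitem{Grish}
V.~Grishukhin, The efficiency of the branch-and-bound method in Boolean programming (in Russian),
{\em Research on Discrete Optimization}, ed. A.~Fridman (Nauka, 1976), pp. 203--230.

\bibitem{Hoeffding}
W.~Hoeffding, Probability inequalities for sums of bounded random variables,
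{\em J. Amer. Statist. Assoc.} {\bf 58} (1963) 13--30.

\bibitem{Jeroslow}
R.~Jeroslow, Trivial integer programs unsolvable by branch-and-bound,
{\em Mathematical Programming} {\bf 6} (1974) 105--109.

\bibitem{Katona}
G.~O.~H.~Katona, A simple proof of the Erd\H os--Chao Ko--Rado theorem,
{\em J. Combin. Theory Ser. B} {\bf 13} (1972) 183--184.

\bibitem{KP10}
R.~Kolpakov and M.~Posypkin, Upper and lower bounds for the complexity of the branch and bound method
for the knapsack problem, {\em Discrete Mathematics and Applications} {\bf 20}(1) (2010) 95--112.

\bibitem{KP15}
R.~Kolpakov and M.~Posypkin, Upper bound on the number of steps for solving the subset sum problem by
the Branch-and-Bound method, arXiv:1506.06284 (2015).

\bibitem{KP17}
R.~Kolpakov and M.~Posypkin, On the best choice of a branching variable in the subset sum problem
(in Russian), {\em Diskretnaya Matematika} {\bf 29}(1) (2017) 51--58.

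\bibitem{KPS}
R.~Kolpakov, M.~Posypkin and Si Tu Tant Sin, Complexity of solving the Subset Sum problem with the
branch-and-bound method with domination and cardinality filtering (in Russian),
{\em Avtomatika i Telemekhanika} (2017), no.~3, 96--110.

\bibitem{Lindeberg}
J.~W.~Lindeberg, Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung,
{\em Math. Z.} {\bf 15} (1922) 211--225.

\bibitem{Lubell}
D.~Lubell, A short proof of Sperner's lemma, {\em J. Combin. Theory} {\bf 1} (1966) 299.

\bibitem{Muroga}
S.~Muroga, {\em Threshold Logic and Its Applications} (Wiley, 1971).

\bibitem{Petrov}
V.~V.~Petrov, {\em Sums of Independent Random Variables} (Springer, 1975).

\bibitem{Servedio}
R.~A.~Servedio, Every linear threshold function has a low-weight approximator,
{\em Computational Complexity} {\bf 16} (2007) 180--209.

\bibitem{Tural}
M.~K.~Tural, On the hardness of almost all subset sum problems by ordinary branch-and-bound,
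arXiv:2001.01078 (2020).

\end{thebibliography}

\end{document}
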